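# Regret Bounds on Networked Populations without Chaining

Claude

*Autonomous unpublished manuscript*

## Abstract

I give a short proof of the finite sample regret bound of Ananth (2021) for empirical welfare maximization on a network. Existing proofs bound covering numbers at every scale and then chain across the scales. I replace both steps with one self-bounding inequality for polynomials on the Boolean cube, whose only outside input is Sauer's lemma. The resulting bound has the same $\sqrt{v/n}$ rate, an explicit constant, and a smaller dependence on the network. It assumes bounded outcomes, strict overlap, and three properties used in the original proof: finite-range independence, conditionally unbiased cell means, and scores of VC-subgraph dimension at most $v$. An example shows that the assumptions listed in the original theorem do not suffice on their own. For a reweighted estimator, I obtain the bound with $v$ equal to the VC dimension of the decision sets. That version needs bounded outcomes, finite-range independence, a common mean response, and a known bounded density ratio between target and pilot exposures.

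## 1 Introduction

A health official with fewer vaccines than patients must decide whom to treat, knowing that each dose also protects the recipient's contacts. She can run an experiment in a pilot village and choose the allocation rule that performs best in the data. This procedure is empirical welfare maximization (EWM).

Ananth (2021), cited below as [A], bounds the welfare she loses by relying on a finite experiment. Theorems 1 and 2 of [A] bound the uniform regret by a universal multiple of
$$Q\,(2^dL)^{3/2}\,\frac{M}{\bar\gamma}\sqrt{\frac vn},\qquad L\equiv(1+2\kappa\bar\rho)^d. \tag{1}$$
Here $n$ is the size of the pilot, $Q$ the number of feasible allocations, $M$ the bound on outcomes, $\bar\gamma$ the overlap constant and $v$ a VC dimension. The network lies on a $d$-dimensional lattice, links have length at most $\bar\rho$, and spillovers travel at most $\kappa$ links.

The difficult feature of (1) is that it contains no $\log n$. The known proofs remove the logarithm by bounding covering numbers, building a net at each scale, and summing maximal inequalities along a chain of nets.

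The contribution of this paper is a proof with none of these steps. I let $K$ be the best constant in a maximal inequality for polynomials in random signs. Splitting the coordinates at random, and then squaring the polynomial, shows that
$$K^2\le 81^vK.$$
Hence $K\le 81^v$, whatever the sample size. Standard short reductions then give the regret bound
$$22\,Q\,\frac{M}{\bar\gamma}\sqrt{\frac{Lv}{n}}, \tag{2}$$
which implies (1).

The hypotheses need some care, because Theorem 1 of [A] is false under its listed assumptions alone. Section 9 gives a counterexample. The proof in [A] uses three further properties:

1. Distant observations are independent.
2. The cell means are unbiased given the latent locations.
3. The scores have VC-subgraph dimension at most $v$.

My Theorem 1 proves (2) for the estimator of [A] with these properties stated as assumptions. Theorem 2 proves (2) for a reweighted estimator, for which I derive unbiasedness and the complexity bound from assumptions on mean responses, overlap and the decision sets. Theorem 3 covers many independent pilot villages. I do not revisit the lower bounds in [A].

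Section 2 reviews related work. Sections 3 to 7 describe the problem and the estimators. Section 8 states the results, section 9 presents the counterexample, and section 10 concludes. Proofs are in the appendix.

## 2 Literature Review

This paper draws on three literatures.

The first concerns statistical treatment rules. Manski (2004) evaluates such rules by their uniform regret. Kitagawa, Tetenov (2018) bound the regret of EWM by the supremum of an empirical process, and I use their reduction. Viviano (2019) allows for network interference and colors a dependency graph to obtain independent groups, a device associated with Janson (2004). I use this device too. A later version of [A] (Ananth (2026)) studies graphon networks with a transported inverse propensity weighted criterion. The estimator in my Theorem 2 is of that type, but I make no claim about the graphon model.

The second concerns uniform convergence over VC classes. The standard route to the $\sqrt{v/n}$ rate combines a packing bound (Dudley (1978); Haussler (1995)) with chaining; see van der Vaart, Wellner (1996). Csikós, Mustafa (2020) give a streamlined proof for finite set systems, which still uses a packing lemma and a chain. Hanneke, Shaeiri (2026) give a new proof of a packing bound, and Alon, Hanneke, Moran, Waknine (2026) refine the chaining step.

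The shortest earlier route to (1) that I know consists of coloring, symmetrization, Sauer's lemma, a packing bound and chaining. I keep the first three steps and replace the last two. For real-valued functions I work with level sets, as Baraud (2016) does.

The third literature is harmonic analysis, which supplies the tools. Lemma 1 is a weighted bilinear form of the inequality of Bonami (1970), proved by the usual induction (O'Donnell (2014), chapter 9). Splitting coordinates at random is a standard decoupling device (de la Peña, Giné (1999)). Bounding a best constant through an identity for squares goes back to Cotlar (1955). Smolensky (1997) uses the fact that monomials on a VC class can be rewritten with lower degree. I have not found Lemma 2, or this proof of the VC bound, in earlier work.

## 3 Setup

### 3.1 Decision Problem

The target population has $J$ units. Its state $S=(\mathbf X,\mathbf A)$ consists of covariates and an adjacency matrix, and has a known law $F$. The feasible allocations are $\mathbf T_1,\dots,\mathbf T_Q\in\{0,1\}^J$. Unit $j$ has outcome $Y_j(\mathbf T)$ under allocation $\mathbf T$.

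All target and pilot outcomes lie in $[-M,M]$. All spaces are standard Borel, and all sets and maps are measurable.

### 3.2 Statistical Treatment Rules

A rule is a partition $\mathbf G=(G_1,\dots,G_Q)$ of the state space, which assigns $\mathbf T_q$ when $S\in G_q$. The decision sets $G_q$ belong to a countable class $\mathbb G$, and $\mathcal G$ denotes the set of such partitions. Welfare is
$$W(\mathbf G)=\sum_{q=1}^QW^q(G_q),\qquad W^q(G)=\frac1J\sum_{j=1}^J\mathbb E\big[Y_j(\mathbf T_q)1\{S\in G\}\big].$$
A rule $\hat{\mathbf G}$ chosen from pilot data, which are independent of the target, has regret
$$\operatorname{Reg}(\hat{\mathbf G})=\sup_{\mathbf G\in\mathcal G}W(\mathbf G)-\mathbb E\,W(\hat{\mathbf G}).$$

**Definition 1.** *VC dimension.* A class of sets shatters a finite set if it picks out all of its subsets. Its VC dimension is the size of the largest shattered set. A family $\mathcal H\subset\{-1,1\}^m$ is identified with the sets $\{i:h_i=1\}$, $h\in\mathcal H$. The VC-subgraph dimension of a class of functions is the VC dimension of the sets $\{(z,u):f(z)>u\}$.

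Throughout, $v\ge1$ is an integer.

## 4 Latent Space Representation of the Network

The $n$ pilot units occupy distinct random sites $\mathcal D_n=(\ell_1,\dots,\ell_n)$ of $\mathbb Z^d$. Units $i\neq k$ are linked when $\|\ell_i-\ell_k\|_\infty\le\bar\rho$. I write $\mathbb E_{\mathcal D}$ for expectation given $\mathcal D_n$.

## 5 Models of Spillover in Treatment Effects

In both models of [A], the mean response of a unit is determined by a local summary, which I call its *exposure*.

- **Model 1: local spillovers and exchangeability.** The exposure consists of the unit's covariate and its effective treatment. The latter records its own treatment, its number of treated neighbors and its degree. Here $\kappa=1$.
- **Model 2: SIR propagation over $\kappa$ periods.** The exposure is the homogenized effective treatment of [A]. It records treatments, covariates and initial infections along short paths into the unit.

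The proofs do not depend on which model is used. I write $c_{qj}(S)$ for the exposure of target unit $j$ under $\mathbf T_q$, and $\tilde c_i$ for the realized exposure of pilot unit $i$.

## 6 Experiment

The record $Z_i$ of pilot unit $i$ contains its outcome $\tilde Y_i$, its exposure $\tilde c_i$, and any other information that enters its propensity score.

**Assumption 1.** *Finite-range independence.* Given $\mathcal D_n$, the records of any set of units whose sites are pairwise more than $2\kappa\bar\rho$ apart in $\|\cdot\|_\infty$ are mutually independent.

Suppose, for example, that the covariates, treatments and shocks of different units are independent given $\mathcal D_n$. Then Assumption 1 holds if each record depends on these variables only through units within $\kappa$ links. The proof of Lemma 7 in [A] postulates zero correlation beyond distance $\kappa\bar\rho$, and its symmetrization step uses this as independence.

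## 7 Empirical Welfare Maximization

Given estimators $W_n^q$ of $W^q$, the EWM rule $\hat{\mathbf G}$ is a measurable maximizer over $\mathcal G$ of $W_n(\mathbf G)=\sum_qW_n^q(G_q)$. As in [A], I take such a maximizer to exist.

### 7.1 Cell Mean Estimator

The estimator of [A] associates a cell $D_{qj}(G)$ of exposures with each decision set. In model 2 the cell is the image $c_{qj}(G)$. In model 1 it is the product of the projections of that image on effective treatments and on covariates.

Let $e_{qj}(Z_i;G)$ be the known propensity for $\tilde c_i$ to fall in the cell. Then
$$W_n^q(G)=\frac{F(G)}{Jn}\sum_{j=1}^J\sum_{i=1}^nf_{qj}(Z_i;G),\qquad f_{qj}(Z_i;G)=\frac{\tilde Y_i\,1\{\tilde c_i\in D_{qj}(G)\}}{e_{qj}(Z_i;G)}. \tag{3}$$
Sets with $F(G)=0$ contribute zero and are omitted from the next assumption.

**Assumption 2.** *Cell scores.* For all $q$ and $j$:

(a) $e_{qj}(\cdot\,;G)\ge\bar\gamma>0$ for all $G\in\mathbb G$.

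(b) $\frac1n\sum_i\mathbb E_{\mathcal D}f_{qj}(Z_i;G)=\mathbb E[Y_j(\mathbf T_q)\mid S\in G]$ for all $G\in\mathbb G$.

(c) The class $\{f_{qj}(\cdot\,;G):G\in\mathbb G\}$ has VC-subgraph dimension at most $v$.

Part (a) is strict overlap. Parts (b) and (c) are treated in [A] as consequences of the other assumptions, but they must be assumed. Section 9 shows this for (b). For (c), the difficulty is that cells are projections of decision sets. The disjoint sets $E_k\times\{k\}$ have VC dimension at most one, while their projections $E_k$ are arbitrary.

### 7.2 Reweighted Estimator

Both difficulties disappear if each exposure receives the weight it has in the target. Let $\nu_{qj}$ be the law of $c_{qj}(S)$. Let $\tilde\nu$ be the average over $i$ of the laws of $\tilde c_i$ given $\mathcal D_n$.

**Assumption 3.** *Comparable populations.* For all $i$, $q$ and $j$:

(a) The density $w_{qj}=d\nu_{qj}/d\tilde\nu$ exists, is known to the planner, and is at most $1/\bar\gamma$.

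(b) For a single function $\mu$, $\ \mathbb E[Y_j(\mathbf T_q)\mid S]=\mu(c_{qj}(S))$ and $\mathbb E[\tilde Y_i\mid\tilde c_i,\mathcal D_n]=\mu(\tilde c_i)$.

(c) $\mathbb G$ has VC dimension at most $v$.

Let $F_{qj}(\cdot\mid c)$ be the law of $S$ given $c_{qj}(S)=c$, and define
$$W_n^q(G)=\frac1{Jn}\sum_{j=1}^J\sum_{i=1}^n\tilde Y_i\,w_{qj}(\tilde c_i)\,F_{qj}(G\mid\tilde c_i). \tag{4}$$
When $S$ is discrete, this computes a cell mean for each state in $G$ and adds the results with weights $F$. The numerical illustration in [A] proceeds in the same way.

### 7.3 Alternate Framework: Many Pilot Villages

**Assumption 4.** *Independent villages.* The planner observes $N$ IID villages. In each, the state $\tilde S$ and the response functions have the same joint law as in the target. Each response function is independent of the assignment $\tilde{\mathbf T}$ given $\tilde S$. The propensities $e_q(s)=\mathbf P(\tilde{\mathbf T}=\mathbf T_q\mid\tilde S=s)$ are known and at least $\bar\gamma>0$. The class $\mathbb G$ has VC dimension at most $v$.

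With $\bar Y^{(k)}$ the average outcome in village $k$, the estimator is
$$W_N^q(G)=\frac1N\sum_{k=1}^N\frac{\bar Y^{(k)}\,1\{\tilde{\mathbf T}^{(k)}=\mathbf T_q\}}{e_q(\tilde S^{(k)})}\,1\{\tilde S^{(k)}\in G\}. \tag{5}$$

## 8 Results

I begin with two inequalities on the cube $\{-1,1\}^m$. For $I\subset\{1,\dots,m\}$, write $x_I=\prod_{i\in I}x_i$. Every real function on the cube has a unique expansion $p(x)=\sum_Ia_Ix_I$. For a weight $t>0$, define the norm
$$\|p\|_{(t)}^2=\sum_It^{|I|}a_I^2.$$
Below, $\sigma$ is uniform on the cube and $h\sigma$ denotes the coordinatewise product. The monomials $\sigma_I$ are orthonormal.

The argument plays two weights against each other. Squaring a polynomial takes us from weight 21 to weight 10 at no cost. On a VC class, a maximal inequality for weight 21 yields one for weight 10 at a cost of $81^v$. Since squaring also takes a square root of the constant, the constant cannot exceed this cost.

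**Lemma 1.** *Products.* For all $p$ and $p'$, $\ \|pp'\|_{(10)}\le\|p\|_{(21)}\|p'\|_{(21)}$.

**Lemma 2.** *Maximal inequality on the cube.* Let $\mathcal H\subset\{-1,1\}^m$ be nonempty with VC dimension at most $v$. Then for every $p$,
$$\mathbb E\max_{h\in\mathcal H}p(h\sigma)^2\le81^v\,\|p\|_{(21)}^2.$$

One choice of $p$ gives the VC bound with no logarithm.

**Lemma 3.** *Rademacher averages.* For $\mathcal H$ as in Lemma 2,
$$\mathbb E\max_{h\in\mathcal H}\Big|\sum_{i=1}^m\sigma_ih_i\Big|\le11\sqrt{vm}.$$

The next lemma takes the place of Lemmas 7 and 8 in [A]. It does not require identical distributions.

**Lemma 4.** *Dependent observations.* Suppose $Z_1,\dots,Z_n$ can be split into at most $L$ fixed groups, each consisting of mutually independent variables. Let $\mathcal F$ be a countable class of functions bounded in absolute value by $\bar F$. Suppose that for each real $u$, the sets $\{f>u\}$, $f\in\mathcal F$, have VC dimension at most $v$. Then
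$$\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\big(f(Z_i)-\mathbb Ef(Z_i)\big)\Big|\le22\,\bar F\sqrt{\frac{Lv}n}.$$
The condition on level sets holds if $\mathcal F$ has VC-subgraph dimension at most $v$. It also holds for the functions $(y,s)\mapsto y\,1\{s\in G\}$ when $G$ ranges over a class of VC dimension at most $v$.

The first theorem covers both models of spillovers. Recall that $L=(1+2\kappa\bar\rho)^d$.

**Theorem 1.** *Cell mean estimator.* Under Assumptions 1 and 2, the EWM rule based on (3) satisfies
$$\operatorname{Reg}(\hat{\mathbf G})\le22\,Q\,\frac M{\bar\gamma}\sqrt{\frac{Lv}n}.$$

The second theorem measures complexity by the decision sets themselves.

**Theorem 2.** *Reweighted estimator.* Under Assumptions 1 and 3, the EWM rule based on (4) satisfies the same bound.

The third theorem concerns many pilot villages.

**Theorem 3.** *Independent villages.* Under Assumption 4, the EWM rule based on (5) satisfies
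$$\operatorname{Reg}(\hat{\mathbf G})\le22\,Q\,\frac M{\bar\gamma}\sqrt{\frac vN}.$$

Each bound is uniform over the distributions that satisfy its assumptions. Theorems 1 and 3 imply the inequalities in Theorems 1–3 of [A], with the universal constant there set to $C_1=11$.

## 9 Illustration: Why an Additional Assumption Is Needed

Suppose the planner has one bed net for $J=2$ houses, so that $Q=3$. There are no covariates, and $\mathbb G$ consists of the empty set and the whole state space.

Take $d=1$, $\bar\rho=2$ and an even $n\ge4$. The pilot houses occupy the sites $10k$ and $10k+1$, for $1\le k\le n/2$, in uniformly random order. A smaller population occupies a uniformly random subset of these sites, and the target is drawn independently of the pilot. Pilot treatments are independent fair coin flips. The outcome of any house is
$$Y=T\,(1-2\cdot\text{degree}).$$

This design satisfies Assumptions 1–6, 9–11 and 15–18 of [A], with $v=M=1$ and $\bar\gamma=1/4$. Any two pilot houses are distributed like the two target houses. Outcomes are a fixed function of effective treatments, and every nonempty cell has propensity $1/4$.[^1]

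[^1]: I compare response functions across populations as functions of the effective treatment. I read the overlap condition of [A] as holding almost surely and for nonempty decision sets. If it were imposed for every adjacency matrix on $n$ nodes, it could never hold for $n>J$, since no target unit has degree $n-1$.

Every pilot house has degree one, so every treated pilot house has outcome $-1$. The estimate (3) is zero for treating nobody. It is negative for treating either house whenever some pilot pair contains exactly one treated house. Hence EWM treats nobody with probability at least $1-2^{-n/2}$.

The two target houses, however, are linked only with probability $1/(n-1)$. Treating one of them yields welfare $\frac12-\frac1{n-1}$. The regret therefore tends to $1/2$, while (1) tends to zero.

The cause is that a cell pools isolated and linked houses, which occur in different proportions in the two populations. Assumption 2(b) excludes this example, as does Assumption 3(a).

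## 10 Conclusion

Under the assumptions above, the parametric rate for EWM on a network follows without covering numbers or chaining. The combinatorial input is Sauer's lemma, used once. Lemmas 2 to 4 do not involve treatment choice, so they also apply to other problems with bounded VC classes and independent or locally dependent data.

## Appendix

The only result I cite is the following.

**Sauer's lemma** (Sauer (1972); Shelah (1972)). *If $\mathcal H\subset\{-1,1\}^m$ has VC dimension at most $v$, then its set $\mathcal H|_I$ of restrictions to the coordinates in $I$ has at most $\sum_{k\le v}\binom{|I|}k$ elements.*

Writing $N_I$ for the number of restrictions, it follows that
$$N_I\le9^v\sum_{k}\binom{|I|}k9^{-k}=9^v\,(10/9)^{|I|}. \tag{6}$$

### Proof of Lemma 1

I use induction on $m$. The case $m=0$ is an equality. Write $p=p_0+x_mp_1$ and $p'=p_0'+x_mp_1'$, where the four pieces do not involve $x_m$. Let $\alpha,\beta,\alpha',\beta'$ be the $\|\cdot\|_{(21)}$ norms of $p_0,p_1,p_0',p_1'$. Since $x_m^2=1$,
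$$pp'=(p_0p_0'+p_1p_1')+x_m(p_0p_1'+p_1p_0').$$
The triangle inequality and the induction hypothesis give
$$
\begin{aligned}
\|pp'\|_{(10)}^2&\le(\alpha\alpha'+\beta\beta')^2+10(\alpha\beta'+\beta\alpha')^2\\
&\le(\alpha\alpha')^2+(\beta\beta')^2+21\big[(\alpha\beta')^2+(\beta\alpha')^2\big]\\
&\le(\alpha^2+21\beta^2)(\alpha'^2+21\beta'^2)=\|p\|_{(21)}^2\|p'\|_{(21)}^2.
\end{aligned}
$$
The second line uses $22\,\alpha\alpha'\beta\beta'\le11[(\alpha\beta')^2+(\beta\alpha')^2]$. ∎

### Proof of Lemma 2

Write $p^*(x)=\max_{h\in\mathcal H}|p(hx)|$. Let $K$ be the smallest constant such that
$$\mathbb E\,p^*(\sigma)^2\le K\|p\|_{(21)}^2\quad\text{for all }p. \tag{7}$$
Each $h\sigma$ is uniform, so $K\le|\mathcal H|<\infty$.

**Step 1: split the coordinates.** Let $R$ contain each coordinate independently with probability $3/4$, independently of $\sigma$. For every $h\in\mathcal H$ and every $I$,
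$$h_I=\sum_{g\in\mathcal H|_I}\ \prod_{i\in I}\frac{h_i+g_i}2=\mathbb E_R\big[b_{I,R}\,h_{I\cap R}\big],\qquad b_{I,R}\equiv\Big(\frac23\Big)^{|I\cap R|}2^{|I\setminus R|}\sum_{g\in\mathcal H|_I}g_{I\setminus R}. \tag{8}$$
The first equality holds because only the restriction $g$ of $h$ contributes. The second holds because $\frac{h_i+g_i}2=\frac34\cdot\frac23h_i+\frac14\cdot2g_i$.

The coefficients $b_{I,R}$ do not depend on $h$. The sum that appears in them is at most $N_I$ in absolute value, so by (6),
$$\mathbb E_R\big[21^{|I\cap R|}\,b_{I,R}^2\big]\le N_I^2\Big(\frac34\cdot\frac49\cdot21+\frac14\cdot4\Big)^{|I|}=N_I^2\,8^{|I|}\le81^v\,10^{|I|}. \tag{9}$$

**Step 2: lower the weight.** Take any $p=\sum_Ia_Ix_I$. Let $y$ be the restriction of $\sigma$ to the complement of $R$, and define
$$P_{R,y}(x)=\sum_Ia_I\,b_{I,R}\,y_{I\setminus R}\,x_{I\cap R}.$$
By (8), $p(h\sigma)=\mathbb E_RP_{R,y}(h\sigma)$ for every $h\in\mathcal H$. Jensen's inequality then gives $p^*(\sigma)^2\le\mathbb E_RP_{R,y}^*(\sigma)^2$.

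Given $R$ and $y$, the polynomial $P_{R,y}$ is fixed. It involves only the coordinates in $R$, on which $\sigma$ is still uniform, so (7) applies to it. Therefore
$$\mathbb E\,p^*(\sigma)^2\le K\,\mathbb E_{R,y}\|P_{R,y}\|_{(21)}^2=K\sum_Ia_I^2\,\mathbb E_R\big[21^{|I\cap R|}b_{I,R}^2\big]\le81^vK\,\|p\|_{(10)}^2. \tag{10}$$
The equality holds because distinct sets $I$ with the same $I\cap R$ have orthonormal monomials $y_{I\setminus R}$. The last inequality is (9).

**Step 3: square.** Note that $(p^2)^*=(p^*)^2$. Apply Jensen's inequality, then (10) to $p^2$, and then Lemma 1:
$$\big(\mathbb E\,p^*(\sigma)^2\big)^2\le\mathbb E\,(p^2)^*(\sigma)^2\le81^vK\,\|p^2\|_{(10)}^2\le81^vK\,\|p\|_{(21)}^4.$$
So (7) holds with $\sqrt{81^vK}$ in place of $K$. By minimality $K^2\le81^vK$, and hence $K\le81^v$. ∎

### Proof of Lemma 3

Let $\Xi=\max_h|\sum_i\sigma_ih_i|$ and $\lambda>0$. The functions
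$$p_\pm(x)=e^{\pm\lambda\sum_ix_i}=\prod_i(\cosh\lambda\pm x_i\sinh\lambda)$$
satisfy
$$\|p_\pm\|_{(21)}^2=(\cosh^2\lambda+21\sinh^2\lambda)^m=\big(1+11(\cosh2\lambda-1)\big)^m\le(\cosh2\lambda)^{11m}\le e^{22m\lambda^2}.$$
Since $e^{2\lambda\Xi}\le p_+^*(\sigma)^2+p_-^*(\sigma)^2$, Jensen's inequality and Lemma 2 give
$$e^{2\lambda\mathbb E\Xi}\le2\cdot81^ve^{22m\lambda^2}\le162^ve^{22m\lambda^2}.$$
Taking $\lambda=\frac12\sqrt{v/m}$ yields $\mathbb E\,\Xi\le(\ln162+5.5)\sqrt{vm}<11\sqrt{vm}$. ∎

### Proof of Lemma 4

Consider one group, of size $m$, and let $(Z_i')$ be an independent copy of it. Exchanging $Z_i$ with $Z_i'$ for any set of indices preserves the joint law. Hence, with sums taken over the group,
$$\mathbb E\sup_f\Big|\sum_i\big(f(Z_i)-\mathbb Ef(Z_i)\big)\Big|\le\mathbb E\sup_f\Big|\sum_i\sigma_i\big(f(Z_i)-f(Z_i')\big)\Big|\le2\,\mathbb E\sup_f\Big|\sum_i\sigma_if(Z_i)\Big|.$$

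Let $U$ be an independent uniform variable on $[-\bar F,\bar F]$, and set $h_i^f=2\cdot1\{f(Z_i)>U\}-1$. Then $f(Z_i)=\bar F\,\mathbb E_Uh_i^f$. Given $U$ and the data, the vectors $h^f$ form a family of VC dimension at most $v$. By Jensen's inequality and Lemma 3, the display is at most $22\bar F\sqrt{vm}$.

Now add over the groups. By the Cauchy–Schwarz inequality, the square roots of their sizes sum to at most $\sqrt{Ln}$. Dividing by $n$ gives the bound.

It remains to check the two sufficient conditions. The first follows by fixing $u$ in Definition 1. For the second, the level set is $\{y>u\}\cap\{s\in G\}$ if $u\ge0$, and $\{y>u\}\cup\{s\notin G\}$ if $u<0$. In either case, points shattered by the level sets have distinct $s$-coordinates, and these are shattered by the sets $G$. ∎

### Proof of Theorem 1

**Step 1: reduce regret to estimation error.** Fix $\mathbf G\in\mathcal G$. Since $W_n(\hat{\mathbf G})\ge W_n(\mathbf G)$,
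$$W(\mathbf G)-W(\hat{\mathbf G})\le\big[W(\mathbf G)-W_n(\mathbf G)\big]+\big[W_n(\hat{\mathbf G})-W(\hat{\mathbf G})\big].$$
Whenever $W_n$ is unbiased, the first bracket has mean zero, and so
$$\operatorname{Reg}(\hat{\mathbf G})\le\sum_{q=1}^Q\mathbb E\sup_{G\in\mathbb G}\big|W_n^q(G)-W^q(G)\big|. \tag{11}$$
Here unbiasedness follows from Assumption 2(b).

**Step 2: form independent groups.** Condition on $\mathcal D_n$. Group the units by the residues of their $d$ coordinates modulo $\lfloor2\kappa\bar\rho\rfloor+1$. There are at most $L$ groups. Two sites in the same group are more than $2\kappa\bar\rho$ apart, so Assumption 1 makes the records in each group mutually independent.

**Step 3: apply Lemma 4.** By Assumption 2(b),
$$W_n^q(G)-W^q(G)=\frac{F(G)}J\sum_{j=1}^J\frac1n\sum_{i=1}^n\big(f_{qj}(Z_i;G)-\mathbb E_{\mathcal D}f_{qj}(Z_i;G)\big).$$
Bound $F(G)$ by one. By Assumptions 2(a) and 2(c), Lemma 4 applies conditionally to each $j$, with $\bar F=M/\bar\gamma$. Each term of (11) is therefore at most $22(M/\bar\gamma)\sqrt{Lv/n}$. ∎

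### Proof of Theorem 2

Fix $q$ and $j$, condition on $\mathcal D_n$, and put $V_i=\tilde Y_iw_{qj}(\tilde c_i)$. Then $|V_i|\le M/\bar\gamma$. By Assumptions 3(a) and 3(b),
$$\frac1n\sum_i\mathbb E_{\mathcal D}\big[V_iF_{qj}(G\mid\tilde c_i)\big]=\int\mu(c)\,F_{qj}(G\mid c)\,\nu_{qj}(dc)=\mathbb E\big[Y_j(\mathbf T_q)1\{S\in G\}\big]. \tag{12}$$
So (4) is unbiased and (11) holds.

Given the data, draw $S_i$ from $F_{qj}(\cdot\mid\tilde c_i)$, independently across $i$. The pairs $(V_i,S_i)$ are independent within each group formed in Step 2 above. By Assumption 3(c) and Lemma 4, the average $\frac1n\sum_iV_i1\{S_i\in G\}$ has expected uniform deviation from (12) at most $22(M/\bar\gamma)\sqrt{Lv/n}$.

The conditional mean of this average given the data is $\frac1n\sum_iV_iF_{qj}(G\mid\tilde c_i)$. By Jensen's inequality, this conditional mean obeys the same bound. Average over $j$ and use (11). ∎

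### Proof of Theorem 3

The summands of (5) are IID and have the form $V\,1\{\tilde S\in G\}$ with $|V|\le M/\bar\gamma$. Conditioning on $\tilde S$ and using Assumption 4 shows that their mean is $W^q(G)$. The result follows from (11) and Lemma 4 with a single group. ∎

## References

[1] N. Alon, S. Hanneke, S. Moran, and T. Waknine, *Uniform convergence at optimal rate and scale*, arXiv:2610.24336 (2026).

[2] A. Ananth, *Optimal treatment assignment rules on networked populations*, working paper, Cornell University, February 5, 2021. Cited as [A].

[3] A. Ananth, *Optimal treatment assignment rules on networked populations*, arXiv:2610.32735 (2026).

[4] Y. Baraud, *Bounding the expectation of the supremum of an empirical process over a (weak) VC-major class*, Electronic Journal of Statistics, 10 (2016).

[5] A. Bonami, *Étude des coefficients de Fourier des fonctions de $L^p(G)$*, Annales de l'Institut Fourier, 20 (1970).

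[6] M. Cotlar, *A unified theory of Hilbert transforms and ergodic theorems*, Revista Matemática Cuyana, 1 (1955).

[7] M. Csikós and N. H. Mustafa, *Optimal approximations made easy*, arXiv:2008.08970 (2020).

[8] V. H. de la Peña and E. Giné, *Decoupling: From Dependence to Independence*, Springer, 1999.

[9] R. M. Dudley, *Central limit theorems for empirical measures*, Annals of Probability, 6 (1978).

[10] S. Hanneke and A. Shaeiri, *Shattering, stars, and thresholds*, arXiv:2612.37345 (2026).

[11] D. Haussler, *Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension*, Journal of Combinatorial Theory, Series A, 69 (1995).

[12] S. Janson, *Large deviations for sums of partly dependent random variables*, Random Structures & Algorithms, 24 (2004).

[13] T. Kitagawa and A. Tetenov, *Who should be treated? Empirical welfare maximization methods for treatment choice*, Econometrica, 86 (2018).

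[14] C. F. Manski, *Statistical treatment rules for heterogeneous populations*, Econometrica, 72 (2004).

[15] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.

[16] N. Sauer, *On the density of families of sets*, Journal of Combinatorial Theory, Series A, 13 (1972).

[17] S. Shelah, *A combinatorial problem; stability and order for models and theories in infinitary languages*, Pacific Journal of Mathematics, 41 (1972).

[18] R. Smolensky, *Well-known bound for the VC-dimension made easy*, Computational Complexity, 6 (1997).

[19] A. W. van der Vaart and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, 1996.

[20] D. Viviano, *Policy targeting under network interference*, arXiv:1906.10258 (2019).
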